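\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}_0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{The detection boundary of goodness-of-fit tests based on the
probability generating function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far a distribution must be from a count model, in total
variation, for the Cram\'er--von Mises test based on the empirical probability
generating function to be sure to reject it. For the bivariate Hermite
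distribution the distance is
$n^{-1/2}(1+\sqrt2)^{(4+o(1))\log n/\log\log n}$, so the test is nearly
optimal. For geometric tails it is $n^{-\omega/2+o(1)}$, where $\omega<1$ is an
explicit ratio of elliptic integrals. For heavier tails it decays more slowly
than any power of $n$. No weight function improves these rates. The proofs rest
on a two-constants theorem for generating functions that has the sharp exponent,
holds in every dimension, and requires a tail condition on only one of the two
distributions compared.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

Many models for counts have a simple probability generating function (pgf) and
a complicated mass function. The bivariate Hermite distribution (BHD)
\cite{KP82}, whose pgf is the exponential of a polynomial, is a typical case.
Goodness of fit is therefore often tested through the empirical pgf on $[0,1]$
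or $[0,1]^d$. This approach goes back at least to \cite{KK86,RPO91,BH92}. It has
been applied to the generalized Hermite \cite{MB05} and bivariate Poisson
\cite{NJ14} families, and recently to the discrete Pareto family \cite{BEK26}.
Gonz\'alez-Albornoz and Novoa-Mu\~noz \cite{GN19} proposed a Cram\'er--von Mises
test of this kind for the BHD. They studied its null limit and its bootstrap
calibration, and compared weight functions by simulation.

The usual theory of these tests treats the null hypothesis, a fixed
alternative, or a fixed direction of local alternatives. It does not say what
has been excluded when the test accepts, or whether a better weight would
exclude more. Every test has little local power outside finitely many directions
\cite{Ja00}. Even so, for light-tailed nulls there are tests that detect all
alternatives at total variation distance much larger than $n^{-1/2}$; see
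\cite{VV17,BW19} and Remark \ref{plugin}.

This paper finds the corresponding distance for the pgf test, which we call its
detection boundary. It is governed by the radius of convergence $R$ of the null
pgf, through the function
\begin{equation}\label{omega}
\omega(r)=\frac{\int_0^{\kappa}\{(1-y^2)(1-\kappa^2y^2)\}^{-1/2}\,dy}
{\int_0^{1}\{(1-y^2)(1-\kappa^2y^2)\}^{-1/2}\,dy},
\qquad \kappa=\frac{r-1}{r+1}.
\end{equation}
With estimated parameters and bootstrap critical values, the boundaries are as
follows. Precise hypotheses are given in Theorems
\ref{hermite}--\ref{heavy}.
\begin{center}
\begin{tabular}{ll}
\hline\noalign{\smallskip}
Null distribution & Detection boundary\\
\noalign{\smallskip}\hline\noalign{\smallskip}
Hermite type, of degree $m$ &
 $n^{-1/2}(1+\sqrt2)^{(m+o(1))\log n/\log\log n}$\\[2pt]
Geometric tail, $1<R<\infty$ & $n^{-\omega(R)/2+o(1)}$\\[2pt]
Tail $\exp(-bk^\beta)$, $0<\beta<1$ &
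 $\exp[-(b+o(1))\{(\log n)/(2\pi)\}^{\beta}]$\\[2pt]
Tail $k^{-\beta}$ & $(\log n)^{-\beta+o(1)}$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
Above the boundary the power tends to one. Below it there are alternatives
against which the power tends to the level. Thus the test of \cite{GN19} is
optimal up to a factor $n^{o(1)}$, uniformly over all alternatives. In contrast,
for a geometric null with mean one the same method needs about $\rho^{-9.5}$
observations to detect distance $\rho$, although order $\rho^{-2}$ would suffice
for another test. The boundaries do not depend on the weight. In the first three
rows the lower bounds extend to supremum statistics and to statistics based on
differential equations for the pgf.

The main step is Theorem \ref{main}. If two pgfs are bounded in the disc of
radius $r>1$ and differ by $\eps$ on $[0,1]$, the classical two-constants
theorem shows that their coefficients differ by $O(\eps^{\omega(r)})$. This
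cannot be applied to an omnibus test, because the pgf of an alternative need not
extend beyond the unit disc. We show that nonnegativity of its coefficients
replaces the missing analyticity, with no loss in the exponent and in any
dimension.

The closest earlier work is that of M\'ori \cite{Mo09,Mo16}. For univariate
distributions he bounded the total variation distance in terms of the uniform
distance between pgfs on $[0,1]$, and his bounds are sharp in some cases. The
almost linear behavior for tails lighter than geometric is due to him, and we
claim no novelty for the univariate deterministic content of Theorem
\ref{hermite}. As far as we know, the exact exponent for geometric tails, the
threshold $(\log n)/(2\pi)$, the multivariate inequality and the detection
boundaries are new. Harmonic measure is a familiar tool in stable analytic
continuation \cite{Tr20}, and related arguments give rates in population
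recovery \cite{PSW17}. Our proof combines four classical devices:
M\"untz--Legendre polynomials \cite{BE95}, weighted Fekete points \cite{ST97},
one-sided approximation as in Tauberian remainder theory \cite{Ko04}, and
Smolyak's tensor construction \cite{Sm63}.

Section \ref{prelim} recalls the BHD and studies $\omega$. Section \ref{ineq}
proves the inequality for generating functions. Section \ref{test} treats the
test statistic and its bootstrap critical value, and Section \ref{boundary}
derives the detection boundaries. Section \ref{numerical} gives numerical values
of the exponents.

We use the following notation. Vectors are rows and $\N=\{0,1,\ldots\}$. For
$k\in\N^d$ we write $|k|=\sum k_i$, $k!=\prod k_i!$ and $t^k=\prod t_i^{k_i}$,
and $\one_k$ is the indicator of $\{k\}$. For a summable $h$ on $\N^d$ we put
$\|h\|_1=\sum|h(k)|$ and $v_h(t)=\sum h(k)t^k$. For a polynomial $H$, $\|H\|_1$
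is the sum of the moduli of its coefficients. Distributions are identified with
their mass functions, and
$D(p,q)=\sum_k\{p(k)-q(k)\}^+=\frac12\|p-q\|_1$ is the total variation distance.
For $a\ge0$,
\[
\|\varphi\|_{(a)}^2=\int_{[0,1]^d}\varphi(t)^2\,(t_1\cdots t_d)^a\,dt .
\]
The letter $C$ denotes constants that may change from line to line.

\section{Preliminaries}\label{prelim}

The BHD considered in \cite{GN19} has pgf
\begin{equation}\label{bhd}
\exp\left(\mu\lambda+\tfrac12\sigma^2\lambda^2\right),\qquad
\lambda=\lambda_1(t_1-1)+\lambda_2(t_2-1)+\lambda_3(t_1t_2-1).
\end{equation}

\begin{remark}\label{param}
The function (\ref{bhd}) is unchanged when $(\mu,\sigma^2,\lambda_i)$ is replaced
by $(\mu/c,\sigma^2/c^2,c\lambda_i)$, so we set $\mu=1$. The coefficient of $t_1$
in the exponent is then $\lambda_1\{1-\sigma^2(\lambda_1+\lambda_2+\lambda_3)\}$.
It has the sign of the mass at $(1,0)$ and so cannot be negative, which is a
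stronger restriction than the one in \cite{GN19}. We work in the open set
\begin{equation}\label{space}
\sigma^2,\lambda_1,\lambda_2,\lambda_3>0,\qquad
\sigma^2(\lambda_1+\lambda_2+\lambda_3)<1,
\end{equation}
or in the corresponding submodel with $\lambda_3=0$.
\end{remark}

More generally, a family is \emph{of Hermite type with degree $m$} if its pgfs are
\begin{equation}\label{htype}
\exp\Big\{\sum_{j\in S}\nu_j(\vartheta)(t^j-1)\Big\},\qquad m=\max_{j\in S}|j|.
\end{equation}
Here the $\nu_j$ are positive smooth functions of the parameter $\vartheta$, and
$S\subset\N^d\setminus\{0\}$ is a finite set which, with each $j$, contains every
nonzero $j'\in\N^d$ with $j'\le j$ coordinatewise. The BHD has $m=4$ on
(\ref{space}) and $m=2$ when $\lambda_3=0$. The bivariate Poisson family with
positive covariance has $m=2$, and the Poisson family has $m=1$.

For $r>1$ let $\omega_r(z)$ be the continuous function on $|z|\le r$ that equals
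$1$ on $[0,1]$, equals $0$ on $|z|=r$, and is harmonic elsewhere.

\begin{proposition}\label{harm}
We have $\min_{|z|=1}\omega_r(z)=\omega_r(-1)=\omega(r)$. The function $\omega$ is
continuous with values in $(0,1)$, and
\begin{equation}\label{asymp}
\omega(r)\sim\frac{\log r}{\pi}\quad(r\downarrow1),\qquad
1-\omega(r)\sim\frac{2\log(1+\sqrt2)}{\log r}\quad(r\to\infty).
\end{equation}
\end{proposition}

\begin{proof}
Let $|z|=1$, $z\ne-1$, and let $\zeta\mapsto\zeta^*$ be the reflection in the line
through $0$ that exchanges $z$ and $-1$. The half-disc on the side of $z$ contains
$(0,1]$. There $\omega_r(\zeta)-\omega_r(\zeta^*)$ is harmonic off $[0,1]$ and has
nonnegative boundary values. Hence $\omega_r(z)\ge\omega_r(-1)$.

Put $b=\cosh\log r$. The map $\zeta=(z/r+r/z)/2$ takes the upper half-disc onto a
half-plane. It sends the arc to $[-1,1]$, the segment $[0,1]$ to $[b,\infty]$, and
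$-1$ to $-b$. The Schwarz--Christoffel integral
$\int\{(\zeta^2-1)(b-\zeta)\}^{-1/2}d\zeta$ maps this half-plane onto a rectangle.
On two opposite sides $\omega_r$ equals $0$ and $1$. On the other two its normal
derivative vanishes, because $\omega_r(\bar z)=\omega_r(z)$. So it is affine on the
rectangle, and the substitution $\zeta=-\cosh u$ gives
\[
\omega_r(-1)=\frac{\int_0^{\log r}\psi(u)\,du}{\int_0^\infty\psi(u)\,du},
\qquad \psi(u)=\Big(1+\frac{\cosh u}{b}\Big)^{-1/2}.
\]
Setting $y=\tanh(u/2)$ gives (\ref{omega}). As $r\downarrow1$, the numerator is
asymptotic to $(\log r)/\sqrt2$ and the denominator tends to $\pi/\sqrt2$. As
$r\to\infty$, the numerator is asymptotic to $\log r$, while
$\int_{\log r}^\infty\psi\to\int_0^\infty(1+e^u)^{-1/2}du=2\log(1+\sqrt2)$.
\end{proof}

Let $G$ be analytic with $|G|\le A$ in $|z|<r$, and suppose that $|G|\le A\delta$
on $[0,1]$, where $\delta\le1$. The two-constants theorem \cite{Ra95} states that
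$|G(z)|\le A\delta^{\omega_r(z)}$. By Proposition \ref{harm} and Cauchy's formula on
the unit circle,
\begin{equation}\label{twoc}
|G^{(k)}(0)|/k!\le A\,\delta^{\omega(r)},\qquad k\in\N .
\end{equation}
We also use Markov's inequality $\sup_{[0,1]}|G'|\le2K^2\sup_{[0,1]}|G|$ for
polynomials of degree at most $K$ \cite{BE95}. It shows that $|G|$ is at least half
its maximum on an interval of length $1/(4K^2)$. Hence, for $K\ge2$ and some
$C=C(a)$,
\begin{equation}\label{nik}
\sup_{[0,1]}|G|\le K^{C}\|G\|_{(a)} .
\end{equation}

\section{A two-constants theorem for generating functions}\label{ineq}

Fix $a\ge0$ and put $\gamma=a+1$. Let $\mathcal M_d$ be the space of functions
\[
f(x)=\int_{[0,1]^d}t^x\varphi(t)(t_1\cdots t_d)^a\,dt,\qquad x\in\N^d,
\]
with norm $\|f\|_*=\|\varphi\|_{(a)}<\infty$. This norm is multiplicative on tensor
products, and for summable $h$,
\begin{equation}\label{dual}
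\Big|\sum_xf(x)h(x)\Big|\le\|f\|_*\,\|v_h\|_{(a)} .
\end{equation}
We approximate $\one_k$ by an element of $\mathcal M_d$ and bound the error by a
second element of $\mathcal M_d$. The second function will make a tail condition
on the alternative unnecessary.

\begin{proposition}\label{bracket}
Let $r>1$ and $0<\delta\le1$. Let $K\ge2$ be an integer with $r^{-K}\le\delta$, and
let $k\in\{0,\ldots,K\}$. There are $f,g\in\mathcal M_1$ such that
\[
|\one_k(x)-f(x)|\le g(x)\le K^C\delta^{\omega(r)}r^x\quad(x\in\N),\qquad
\|f\|_*+\|g\|_*\le K^C\delta^{\omega(r)-1},
\]
where $C$ depends only on $a$.
\end{proposition}

\begin{proof}
Write $\omega=\omega(r)$. For a finite set $I\subset\N$ let
\[
B_I(x)=\prod_{j\in I}\frac{x-j}{x+j+\gamma}.
\]
Each factor has modulus at most one on $\N$. For $l\in\N\setminus I$ define the
M\"untz--Legendre polynomial
\[
L_{I,l}(t)=\frac{t^l}{B_I(l)}
+\sum_{j\in I}\frac{2j+\gamma}{j-l}\,\frac{t^j}{B_{I\setminus\{j\}}(j)} .
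\]
Partial fractions give the first of the identities
\begin{equation}\label{muntz}
\int_0^1t^xL_{I,l}(t)\,t^a\,dt=\frac{B_I(x)}{x+l+\gamma},\qquad
\|L_{I,l}\|_{(a)}^2=\frac1{2l+\gamma}\le1 .
\end{equation}
The second follows from the first, which shows that $L_{I,l}$ is orthogonal to
$t^j$ for $j\in I$.

\medskip\noindent\emph{Step 1: the nodes.}
Choose $J\subset\{0,\ldots,K\}$, of any cardinality, to maximize
\[
\prod_{i,j\in J,\ i<j}\frac{j-i}{i+j+\gamma}\ \prod_{j\in J}\frac{r^{-j}}{\delta},
\]
and put $\beta_l=|B_{J\setminus\{l\}}(l)|$. Adding or removing one point does not
increase the product. Therefore
\begin{equation}\label{fekete}
|B_J(x)|\le\delta r^x\quad(x\in\N),\qquad \beta_j\ge\delta r^j\quad(j\in J).
\end{equation}
For $x>K$ the first inequality holds because $\delta r^x\ge1$.

\medskip\noindent\emph{Step 2: the approximation.}
For $l\le K$ let $L_l=L_{J\setminus\{l\},l}$. Its coefficient of $t^l$ has modulus
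$1/\beta_l$. For $j\in J\setminus\{l\}$, its coefficient of $t^j$ has modulus at
most $(2K+\gamma)/\beta_j$. By (\ref{nik}) and (\ref{muntz}), $|L_l|\le K^C$ on
$[0,1]$.

If $l\in J$, then (\ref{fekete}) gives $|\delta L_l|\le K^C$ on $|z|\le r$. Applying
(\ref{twoc}) to $\delta L_l$ yields
\begin{equation}\label{beta}
1/\beta_l\le K^C\delta^{\omega-1}.
\end{equation}
If $l\notin J$, then $1/\beta_l\le|L_l(1)|+\sum_{j\in J}(2K+\gamma)/\beta_j$. So
(\ref{beta}) holds for every $l\le K$. Define
\[
f(x)=\frac{2k+\gamma}{B_{J\setminus\{k\}}(k)}\cdot
\frac{B_{J\setminus\{k\}}(x)}{x+k+\gamma}.
\]
Then $f(k)=1$ and $\|f\|_*\le K^C\delta^{\omega-1}$. For $x\ne k$, the second factor
has modulus at most $|B_J(x)|/|x-k|$, whether or not $k\in J$. Hence
\begin{equation}\label{error}
|\one_k(x)-f(x)|\le K^C\delta^{\omega-1}\frac{|B_J(x)|}{x+K+2+\gamma},
\qquad x\in\N .
\end{equation}

\medskip\noindent\emph{Step 3: a nonnegative majorant of $|B_J|$.}
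List $J$ in increasing order. Let $J_1$ and $J_2$ consist of the elements in odd
and in even positions. For $i=1,2$ put
\[
I_i=J_i\cup(J_i+1)\cup(J\cap\{0\}).
\]
The set $I_i$ is a disjoint union of pairs $\{j,j+1\}$ and possibly of $\{0\}$.
Since $(x-j)(x-j-1)\ge0$ at integers, $B_{I_i}\ge0$ on $\N$.

For $x\in\N$ and $I\subset\{0,\ldots,K+1\}$ set
\[
\phi_x(j)=\log\frac{x+j+\gamma}{\max(|x-j|,1)},\qquad U_I(x)=\sum_{j\in I}\phi_x(j),
\]
so that $|B_I(x)|=e^{-U_I(x)}$ whenever $x\notin I$. On $\{0,\ldots,K+1\}$ the
function $\phi_x$ is unimodal, with values between $0$ and $\log(2K+3+\gamma)$. The
counting functions of $I_i$ and $J$ differ by at most $3$. Summation by parts gives
\begin{equation}\label{U1}
|U_{I_i}(x)-U_J(x)|\le C\log K .
\end{equation}
For $x\ge1$ we have $|\phi_x(j)-\phi_{x-1}(j)|\le1/(j+1)+2/\max(|x-j|,1)$, and so
\begin{equation}\label{U2}
|U_J(x)-U_J(x-1)|\le C\log K .
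\end{equation}

A point $x\notin J$ lies in $I_i$ only if $x-1\in J_i$, which happens for at most
one $i$. Applying (\ref{U1}) to an index with $x\notin I_i$, we get
\begin{equation}\label{low}
|B_J(x)|\le K^C\{B_{I_1}(x)+B_{I_2}(x)\}.
\end{equation}
This is trivially true for $x\in J$ as well.

Next suppose that $x\notin I_i$. Then $x$ and $x-1$ are not both in $J$, for one of
them would belong to $J_i$. Also, if $x=0$ then $x\notin J$. So there is
$y\in\{x,x-1\}$ with $y\in\N\setminus J$. By (\ref{U1}), (\ref{U2}) and
(\ref{fekete}),
\begin{equation}\label{up}
B_{I_i}(x)\le K^C|B_J(y)|\le K^C\delta r^x .
\end{equation}
The outer inequality is trivially true for $x\in I_i$ as well.

Finally, for a large enough $C_0=C_0(a)$, take
\[
g(x)=K^{C_0}\delta^{\omega-1}\,\frac{B_{I_1}(x)+B_{I_2}(x)}{x+K+2+\gamma}.
\]
The pointwise bounds follow from (\ref{error}), (\ref{low}) and (\ref{up}). The
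bound on $\|g\|_*$ is (\ref{muntz}) with $l=K+2$.
\end{proof}

\begin{theorem}\label{main}
Let $r>1$ and $0<\eps\le M$. Let $p$ and $q$ be nonnegative summable functions on
$\N^d$ such that
\[
v_p(r,\ldots,r)\le M,\qquad \|v_p-v_q\|_{(a)}\le\eps .
\]
Then
\[
\sum_k\{p(k)-q(k)\}^+\le\Lambda^C\,\eps^{\omega(r)}M^{1-\omega(r)},\qquad
\Lambda=\Big(2+\log\frac M\eps\Big)\Big(1+\frac1{\log r}\Big),
\]
where $C$ depends only on $a$ and $d$.
\end{theorem}

\begin{proof}
Put $\omega=\omega(r)$, $N=\lceil\log(M/\eps)\rceil+1$ and
$K=\lceil N/\log r\rceil+1$. Both $N$ and $K$ are at most $\Lambda^C$. We claim that
for $k\in\{0,\ldots,K\}^d$ and $0\le l\le N$ there are $F_l,G_l\in\mathcal M_d$,
with $F_0=0$, such that
\begin{equation}\label{tensor}
|\one_k(x)-F_l(x)|\le G_l(x)\le\Lambda^Ce^{-\omega l}r^{|x|},\qquad
\|F_l\|_*+\|G_l\|_*\le\Lambda^Ce^{(1-\omega)l}.
\end{equation}
For $d=1$, take $G_0(x)=(k+\gamma)/(x+\gamma)$, and for $l\ge1$ use Proposition
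\ref{bracket} with $\delta=e^{-l}$.

For $d>1$ write $k=(k_1,k')$. Let $(f_l,g_l)$ and $(F'_l,G'_l)$ be the functions
given by induction for $k_1$ and $k'$, and define
\begin{align*}
F_l&=\sum_{i=1}^l(f_i-f_{i-1})\otimes F'_{l-i},\\
G_l&=\sum_{i=1}^l(g_i+g_{i-1})\otimes G'_{l-i}+g_l\otimes G'_0 .
\end{align*}
Since $f_0=0$,
\[
\one_k-F_l=\sum_{i=1}^l(f_i-f_{i-1})\otimes(\one_{k'}-F'_{l-i})
+(\one_{k_1}-f_l)\otimes\one_{k'} .
\]
We have $|f_i-f_{i-1}|\le g_i+g_{i-1}$ and $\one_{k'}\le G'_0$, so
$|\one_k-F_l|\le G_l$. Each of $F_l$ and $G_l$ is a sum of at most $2N+1$ products
whose indices add up to $l$ or $l-1$. This proves (\ref{tensor}).

Take $F=F_N$ and $G=G_N$. Because $p$ and $q$ are nonnegative,
\[
p(k)-q(k)\le\sum(F+G)p-\sum(F-G)q=\sum(F-G)(p-q)+2\sum Gp .
\]
By (\ref{dual}) and (\ref{tensor}), the right side is at most
\[
\Lambda^C\{e^{(1-\omega)N}\eps+e^{-\omega N}M\}\le\Lambda^C\eps^\omega M^{1-\omega}.
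\]
Now sum over $k\in\{0,\ldots,K\}^d$. The mass of $p$ outside this cube is at most
$Mr^{-K}\le\eps\le\eps^\omega M^{1-\omega}$.
\end{proof}

The theorem also gives information when neither distribution has a light tail.

\begin{corollary}\label{any}
For each $\eta\in(0,1)$ there is $c>0$ such that, for all small $\eps$, any two
distributions on $\N^d$ with $\|v_p-v_q\|_{(a)}\le\eps$ satisfy
\[
D(p,q)\le\eps^c+\sum_{|k|>(1-\eta)\pi^{-1}\log(1/\eps)}p(k).
\]
\end{corollary}

\begin{proof}
By (\ref{asymp}) we can fix $r>1$ with $\omega(r)>(1-\eta)\pi^{-1}\log r$. Apply
Theorem \ref{main} to $r^{-|k|}p(k)$ and $r^{-|k|}q(k)$, with $M=1$ and with
$r^{d\gamma/2}\eps$ in place of $\eps$. It gives
$\sum r^{-|k|}\{p(k)-q(k)\}^+\le\eps^{\omega(r)+o(1)}$. For
$|k|\le(1-\eta)\pi^{-1}\log(1/\eps)$ we have
$r^{|k|}\le\eps^{-(1-\eta)\pi^{-1}\log r}$, and the claim follows.
\end{proof}

The next result shows that the exponent in Theorem \ref{main} cannot be improved.
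It uses the classical analogue of the Chebyshev polynomials for a ring domain.

\begin{proposition}\label{sharp}
Let $1<r\le r_0$ and $0<\eps<1/2$. There is a real polynomial $H(t)=\sum H_kt^k$ of
degree at most $C(r-1)^{-2}\log(1/\eps)$ such that
\[
|H_k|\le2r^{-k},\qquad\sup_{[0,1]}|H|\le3\eps,\qquad\|H\|_1\ge\eps^{\omega(r)}/C,
\]
where $C$ depends only on $r_0$.
\end{proposition}

\begin{proof}
Map $\{|z|<r\}\setminus[0,1]$ conformally onto an annulus $\{\tau<|\zeta|<1\}$ by a
function $\Phi$ that sends the outer boundary to the unit circle and has
$\Phi(-1)<0$. Then $\Phi(\bar z)=\overline{\Phi(z)}$ and
$|\Phi|=\tau^{\omega_r}$. By monotonicity of the conformal modulus, $\tau$ is
bounded below in terms of $r_0$. Let $N$ be the least integer with
$\tau^N\le\eps$, and put
\[
F=\Phi^N+(\tau^2/\Phi)^N .
\]
The boundary values of $\Phi$ on the two sides of $[0,1]$ are conjugate and have
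modulus $\tau$. So $F$ is continuous across $[0,1]$, and by Morera's theorem it is
analytic in $|z|<r$. Its coefficients are real. Moreover $|F|\le2$ in the disc,
$|F|\le2\tau^N$ on $[0,1]$, and
$|F(-1)|\ge\tau^{N\omega(r)}\ge\tau\eps^{\omega(r)}$.

Let $H$ be the Taylor polynomial of $F$ of the least degree $K$ for which
$2r^{-K}/(r-1)\le\tau^N/2$. By Cauchy's estimates, $|H_k|\le2r^{-k}$ and
$|F-H|\le\tau^N/2$ on $|z|\le1$. Since $\|H\|_1\ge|H(-1)|$, all the claims follow.
\end{proof}

\section{The test statistic and its bootstrap critical value}\label{test}

Let $X_1,\ldots,X_n$ be independent with a common distribution on $\N^d$, and let
$v_n(t)=n^{-1}\sum_it^{X_i}$ be the empirical pgf. The null family is
$\cP=\{p_\vartheta:\vartheta\in\Theta\}$, with pgfs $v_\vartheta$. We put
$D(q,\cP)=\inf_\vartheta D(q,p_\vartheta)$. Given an estimator
$\hat\theta_n\in\Theta$ and a level $\alpha\in(0,1)$, the test rejects when
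\[
V_{n,w}=n\int_{[0,1]^d}\{v_n(t)-v_{\hat\theta_n}(t)\}^2w(t)\,dt
\]
exceeds a critical value $c_n$, which may depend on the data.

The weight $w$ is integrable and bounded below by a positive multiple of
$(t_1\cdots t_d)^a$ for some $a\ge0$. This covers all the weights
$t_1^{a_1}t_2^{a_2}$, $a_i>-1$, of \cite{GN19}. Write $\cH=L^2([0,1]^d,w)$.

\begin{assumption}\label{A1}
The set $\Theta\subset\R^s$ is compact. The map
$\vartheta\mapsto p_\vartheta\in\ell^1$ is continuously differentiable near
$\Theta$, and on $\Theta$ it is one-to-one with injective derivative. The point
$\theta$ is interior to $\Theta$, and $p_\theta$ has infinite support.
\end{assumption}

A simple null hypothesis is the case $s=0$. The map $h\mapsto v_h$ is bounded and
injective from $\ell^1$ to $\cH$. Assumption \ref{A1} and compactness therefore give
\begin{equation}\label{bilip}
\|\vartheta-\vartheta'\|\asymp\|p_\vartheta-p_{\vartheta'}\|_1
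\asymp\|v_\vartheta-v_{\vartheta'}\|_{\cH},\qquad\vartheta,\vartheta'\in\Theta .
\end{equation}

We now describe the alternatives that the test will miss. Let
$\bl:\N^d\to\R^s$ have mean zero and finite variance under $p_\theta$; it will be
the influence function of $\hat\theta_n$. Put
\[
\eps_n=n^{-1/2}\exp\{-(\log\log n)^2\}.
\]
A sequence of distributions $q_n=p_\theta+h_n$ is \emph{hidden} if
\begin{enumerate}
\item[(H1)] $v_{h_n}$ is a polynomial of degree $(\log n)^{O(1)}$ and
$\sup_{[0,1]^d}|v_{h_n}|=O(\eps_n)$;
\item[(H2)] $|h_n|\le\eta_np_\theta$ for some numbers $\eta_n\to0$;
\item[(H3)] $\sum_kh_n(k)=0$ and $\sum_kh_n(k)\bl(k)=0$.
\end{enumerate}
The choice $h_n=0$ is allowed.

Let $\dot v_\theta$ be the gradient in the parameter, and define $\Psi(x)\in\cH$ by
\[
\Psi(x)(t)=t^x-v_\theta(t)-\dot v_\theta(t)\bl(x)^\top .
\]
Let $Z$ be a centered Gaussian element of $\cH$ with the covariance of $\Psi(X_1)$
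under $p_\theta$. The monomials are linearly independent and the support is
infinite, so $Z$ is not degenerate. Hence the distribution function of
$\|Z\|_{\cH}^2$ is continuous and strictly increasing on $[0,\infty)$. Let
$c_\alpha$ be its upper $\alpha$ quantile.

\begin{assumption}\label{A2}
The critical values $c_n$ are bounded by a constant. For some $\bl$ as above, under
every hidden sequence, $c_n\to c_\alpha$ in probability and
\[
\sqrt n(\hat\theta_n-\theta)=n^{-1/2}\sum_i\bl(X_i)+o_P(1).
\]
\end{assumption}

Proposition \ref{boot} verifies this assumption for the parametric bootstrap. We
first record its consequences.

\begin{proposition}\label{transfer}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(i)] Suppose that the power against $q_n$ does not tend to one. Then along a
subsequence there are $\theta_n\in\Theta$ with
$\|v_{q_n}-v_{\theta_n}\|_{(a)}=O(n^{-1/2})$. If $D(q_n,p_\theta)\to0$, then
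$\theta_n\to\theta$.
\item[(ii)] If $q_n=p_\theta+h_n$ is hidden, the power against $q_n$ tends to
$\alpha$, and $\|h_n\|_1\le C\{D(q_n,\cP)+\eps_n\}$.
\item[(iii)] Suppose that $p_\theta$ has moments of all orders, and let $j\in\N$.
Then $(\sqrt n(v_n-v_\theta),\sqrt n(\hat\theta_n-\theta))$ has the same limit law in
$C^j([0,1]^d)\times\R^s$ under every hidden sequence as under $p_\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have
\[
V_{n,w}^{1/2}\ge\sqrt n\inf_\vartheta\|v_{q_n}-v_\vartheta\|_{\cH}
-\sqrt n\|v_n-v_{q_n}\|_{\cH}.
\]
The last term has second moment at most $\int w$, and $c_n$ is bounded. So the power
tends to one if the first term tends to infinity. This gives the first claim, and the
second follows from (\ref{bilip}).

(ii) Couple $X\sim q_n$ and $X'\sim p_\theta$ maximally. Then
\begin{equation}\label{couple}
E\|\Psi(X)-\Psi(X')\|_{\cH}^2\le2\sum_k|q_n(k)-p_\theta(k)|\,\|\Psi(k)\|_{\cH}^2 ,
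\end{equation}
which tends to zero by (H2). Take independent copies of this coupling and apply the
central limit theorem in $\cH$ under $p_\theta$. It follows that
$n^{-1/2}\sum_i\{\Psi(X_i)-E\Psi(X_i)\}$ converges in law to $Z$ under $q_n$. By (H1)
and (H3), $\sqrt nE\Psi(X_i)=\sqrt n\,v_{h_n}\to0$. Assumptions \ref{A1} and
\ref{A2} give
\[
\sqrt n(v_n-v_{\hat\theta_n})=n^{-1/2}\sum_i\Psi(X_i)+o_P(1).
\]
Hence $V_{n,w}$ converges in law to $\|Z\|_{\cH}^2$, and the power tends to $\alpha$.
Finally, by (\ref{bilip}), for every $\vartheta\in\Theta$,
\[
\|h_n\|_1\le\|q_n-p_\vartheta\|_1+C\|v_\vartheta-v_\theta\|_{\cH}
\le C\|q_n-p_\vartheta\|_1+C\|v_{h_n}\|_{\cH}.
\]

(iii) Repeat the coupling argument for $x\mapsto(t^x,\bl(x))$, with $t^x$ viewed in
the Sobolev space $W^{j+d,2}((0,1)^d)$, which embeds in $C^j([0,1]^d)$. The norm of
$t^x$ there grows polynomially in $|x|$. By (H1) and Markov's inequality, the norm of
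$v_{h_n}$ is at most $(\log n)^{O(1)}\eps_n=o(n^{-1/2})$.
\end{proof}

Let $c_n(\vartheta)$ be the upper $\alpha$ quantile of $V_{n,w}$ under $p_\vartheta$.
The parametric bootstrap uses $c_n=c_n(\hat\theta_n)$.

\begin{proposition}\label{boot}
Under Assumption \ref{A1}, the parametric bootstrap satisfies Assumption \ref{A2} in
each of the following cases.
\begin{enumerate}
\item[(i)] $\hat\theta_n$ minimizes $\|v_n-v_\vartheta\|_{\cH}$ over $\Theta$.
\item[(ii)] $\hat\theta_n$ maximizes the likelihood over $\Theta$. On a neighborhood
of $\Theta$ the $p_\vartheta$ have a common support, $\log p_\vartheta(k)$ and its
derivatives up to order three are bounded in modulus by some $\chi(k)\ge1$, and
$\sum_k\chi(k)^2\sup_\vartheta p_\vartheta(k)<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let the sample come either from $p_{\theta_n}$ with $\theta_n\to\theta$, or from a
hidden sequence, in which case put $\theta_n=\theta$. It suffices to show that
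$c_n(\vartheta)$ is bounded and that
\begin{equation}\label{lin}
\sqrt n(\hat\theta_n-\theta_n)=n^{-1/2}\sum_i\{\bl(X_i)-E\bl(X_i)\}+o_P(1).
\end{equation}
Indeed, for the functions $\bl$ found below, the right side of (\ref{couple}) also
tends to zero when $q_n=p_{\theta_n}$. So (\ref{lin}) implies that $V_{n,w}$ converges
in law to $\|Z\|_{\cH}^2$ under $p_{\theta_n}$. Thus $c_n(\theta_n)\to c_\alpha$
whenever $\theta_n\to\theta$, and $c_n(\hat\theta_n)\to c_\alpha$ in probability under
hidden sequences.

(i) Under $p_\vartheta$ we have $V_{n,w}\le n\|v_n-v_\vartheta\|_{\cH}^2$, whose mean
is at most $\int w$. Hence $c_n(\vartheta)\le\alpha^{-1}\int w$. Moreover
\[
\|v_{\hat\theta_n}-v_{\theta_n}\|_{\cH}\le2\|v_n-v_{\theta_n}\|_{\cH}=O_P(n^{-1/2}),
\]
so $\hat\theta_n-\theta_n=O_P(n^{-1/2})$ by (\ref{bilip}). The equation
$\langle v_n-v_{\hat\theta_n},\dot v_{\hat\theta_n}\rangle_{\cH}=0$ now gives
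(\ref{lin}) with $\bl(x)=\langle t^x-v_\theta,\dot v_\theta\rangle_{\cH}A^{-1}$, where
$A$ is the Gram matrix of $\dot v_\theta$. This $\bl$ is bounded.

(ii) For the moment allow $\theta_n$ to converge to any $\theta'\in\Theta$. The sampling
distributions tend to $p_{\theta'}$ and are eventually at most
$2\sup_\vartheta p_\vartheta$. By Chebyshev's inequality and the derivative bounds, the
average log-likelihood and its Hessian converge in probability, locally uniformly in
the parameter, to their means under $p_{\theta'}$. Hence $\hat\theta_n\to\theta'$ in
probability. The limiting Hessian at $\theta'$ is minus the Fisher information, which is
nonsingular by Assumption \ref{A1}.

Let $\bl$ be the score at $\theta$ times the inverse information. The score at
$\theta_n$ has mean zero, by (H3) in the hidden case, so its average is
$O_P(n^{-1/2})$. Taylor's formula gives $\hat\theta_n-\theta_n=O_P(n^{-1/2})$. Thus
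$V_{n,w}$ is tight along every convergent sequence of null parameters, and by
compactness $c_n(\vartheta)$ is bounded. When $\theta'=\theta$, the score equation holds
with probability tending to one. Its expansion gives (\ref{lin}), because the difference
of the scores at $\theta_n$ and $\theta$ has variance $O(\|\theta_n-\theta\|^2)$.
\end{proof}

\begin{remark}\label{bhdok}
For the BHD, Assumption \ref{A1} and the conditions in (ii) hold on compact subsets of
(\ref{space}), and likewise when $\lambda_3=0$. To see this, note that
$p_\vartheta(k)\exp(\sum\nu_j)$ is a polynomial in the $\nu_j$ of degree at most $|k|$
with nonnegative coefficients. So we may take $\chi(k)=C(1+|k|)^3$, while
$p_\vartheta(k)\le C2^{-|k|}$. The parameter is a smooth function of the $\nu_j$: the
coefficients of $t_1^2$, $t_2^2$ and $t_1^2t_2^2$ determine the products
$\sigma\lambda_i$, and the coefficient of $t_1$ then determines $\sigma$. Our results
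therefore cover the maximum likelihood version of the test, used in \cite{GN19}.
\end{remark}

\section{The detection boundary}\label{boundary}

Assumptions \ref{A1} and \ref{A2} are in force throughout this section. A sequence
$\rho_n$ is \emph{detected} at $\theta$ if the power tends to one against every
sequence $q_n$ with $D(q_n,p_\theta)\to0$ and $D(q_n,\cP)\ge\rho_n$. It is
\emph{missed} at $\theta$ if some hidden sequence has $D(q_n,\cP)\ge\rho_n$ for all
large $n$. In the second case the power against $q_n$ tends to $\alpha$.

We shall meet the $s+1$ linear conditions (H3) by multiplying a given generating
function by a real polynomial $\Pi$ in one variable, of degree at most $s+1$. A
solution with $\|\Pi\|_1=1$ exists by counting dimensions. If $H$ has degree at most
$K$ in that variable, then
\begin{equation}\label{mult}
\|\Pi H\|_1\ge\{2(K+s+1)\}^{-(s+1)}\|H\|_1 .
\end{equation}
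Indeed, $\Pi$ is a constant of modulus at least $2^{-(s+1)}$ times factors
$1-\zeta z$ or $z-\zeta$ with $|\zeta|\le1$. If $F=(1-\zeta z)G$, the geometric series
shows that each coefficient of $G$ has modulus at most $\|F\|_1$. So
$\|G\|_1\le(\deg G+1)\|F\|_1$. Reversing the coefficients handles the factors
$z-\zeta$. If $H$ involves other variables, we apply this to the coefficient of each
monomial in them.

\subsection{Hermite distributions}

\begin{theorem}\label{hermite}
Let $\cP$ be of Hermite type with degree $m$, and put
\[
\rho_n=n^{-1/2}(1+\sqrt2)^{c\log n/\log\log n}.
\]
If $c>m$, the power tends to one uniformly over all distributions $q$ on $\N^d$ with
$D(q,\cP)\ge\rho_n$. If $c<m$, then $\rho_n$ is missed at $\theta$. In particular, the
critical constant for the BHD is $4$, and it is $2$ in the submodel $\lambda_3=0$.
\end{theorem}

\begin{proof}
Suppose that the power against $q_n$ does not tend to one. Take $\theta_n$ from
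Proposition \ref{transfer}(i), and apply Theorem \ref{main} with $p=p_{\theta_n}$,
$\eps=Cn^{-1/2}$ and $r^m=\log n/\log\log n$. By (\ref{htype}) we may take
$\log M=Cr^m=o(\log n)$. By (\ref{asymp}),
$1-\omega(r)\sim2m\log(1+\sqrt2)/\log\log n$. Along the subsequence, therefore,
\[
D(q_n,\cP)\le(\log n)^C\,\eps\,(M/\eps)^{1-\omega(r)}
=n^{-1/2}(1+\sqrt2)^{(m+o(1))\log n/\log\log n}.
\]
This proves the first claim.

For the second, choose $j\in S$ with $|j|=m$, and label the coordinates so that
$j_1\ge1$. Fix $\eta\in(0,1)$ and put
$N=\lfloor(1-\eta)\log n/(2\log\log n)\rfloor$. Let $T_l$ be the Chebyshev polynomial
of degree $l$, and define
\[
v_{h_n}(t)=\eps_n\,\Pi(t_1)\prod_{i=1}^dT_{Nj_i}(2t_i-1),
\]
with $\Pi$ chosen to satisfy (H3). Condition (H1) is clear. The coefficients of
$T_l(2t-1)$ alternate in sign, so their moduli add up to $T_l(3)$, which lies between
$\frac12(1+\sqrt2)^{2l}$ and $(1+\sqrt2)^{2l}$. By (\ref{mult}),
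\begin{equation}\label{size}
\|h_n\|_1=n^{-1/2}(1+\sqrt2)^{\{(1-\eta)m+o(1)\}\log n/\log\log n}.
\end{equation}

It remains to check (H2). Put $N'=N+s+1$. If $h_n(k)\ne0$, then $k\le N'j$. Repeatedly
subtracting the coordinatewise minimum with $j$ writes $k$ as a sum of at most $N'$
elements of $S$. The distribution (\ref{htype}) is that of $\sum_{i\in S}iY_i$, with
independent Poisson variables $Y_i$ of means $\nu_i$. Hence
\[
p_\theta(k)\ge e^{-CN'}/N'!=n^{-(1-\eta)/2+o(1)},
\]
whereas $|h_n(k)|\le n^{-1/2+o(1)}$. So the sequence is hidden. Choose $\eta$ with
$(1-\eta)m>c$, and use (\ref{size}) and Proposition \ref{transfer}(ii).
\end{proof}

\subsection{Geometric tails}

\begin{theorem}\label{geom}
Let $1<R<\infty$.
\begin{enumerate}
\item[(i)] Suppose that for every $r\in(1,R)$, $v_\vartheta(r,\ldots,r)$ is bounded
for $\vartheta$ near $\theta$. Then $n^{-c}$ is detected at $\theta$ for every
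$c<\omega(R)/2$.
\item[(ii)] Suppose that for some probability vector $\xi\in[0,1]^d$,
\begin{equation}\label{minor}
p_\theta(k)\ge R^{-(1+o(1))|k|}\,\frac{|k|!}{k!}\,\xi^k,\qquad|k|\to\infty .
\end{equation}
Then $n^{-c}$ is missed at $\theta$ for every $c>\omega(R)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $D(q_n,p_\theta)\to0$, and suppose that the power does not tend to one. For
each $r\in(1,R)$, Proposition \ref{transfer}(i) and Theorem \ref{main} give
$D(q_n,\cP)\le n^{-\omega(r)/2+o(1)}$ along a subsequence. Let $r\uparrow R$.

(ii) Fix $r>R$. Choose $k_0$ such that $p_\theta(k)\ge r^{-|k|}(|k|!/k!)\xi^k$ for
$|k|\ge k_0$. Take $H$ from Proposition \ref{sharp} with $\eps=\eps_n$, and put
\begin{equation}\label{constr}
G(z)=\frac{z^{k_0}\Pi(z)H(z)}{\log n}=\sum_lG_lz^l,\qquad
v_{h_n}(t)=G(\xi t^\top),
\end{equation}
with $\Pi$ chosen to satisfy (H3). Since $\xi t^\top\in[0,1]$ on the cube, (H1) holds.
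We have $h_n(k)=G_{|k|}(|k|!/k!)\xi^k$, where $G_l=0$ for $l<k_0$ and
$|G_l|\le2r^{k_0+s+1-l}/\log n$. So (H2) holds. By (\ref{mult}),
\[
\|h_n\|_1=\|G\|_1\ge(\log n)^{-C}\eps_n^{\omega(r)}=n^{-\omega(r)/2+o(1)}.
\]
Since $\omega(r)<1$, this dominates $\eps_n$. Apply Proposition \ref{transfer}(ii) and
let $r\downarrow R$.
\end{proof}

For $d=1$, condition (\ref{minor}) holds whenever $p_\theta(k)^{1/k}\to1/R$. In any
dimension, both parts apply to the negative multinomial family, whose pgfs are
proportional to $(1-\xi t^\top/R)^{-\nu}$. For multivariate nulls that fail
(\ref{minor}), only part (i) is asserted.

\subsection{Heavy tails}

When $R=1$, the boundary is set by the null probability of a count larger than
\[
k_n=\frac{\log n}{2\pi}.
\]

\begin{theorem}\label{heavy}
Let $d=1$. In the hypotheses below, $k\to\infty$ and $\vartheta\to\theta$ jointly.
\begin{enumerate}
\item[(i)] Suppose that $\log p_\vartheta(k)\sim-bk^\beta$, with $b>0$ and
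$0<\beta<1$. Then $\exp(-ck_n^\beta)$ is detected at $\theta$ for $c<b$ and missed for
$c>b$.
\item[(ii)] Suppose that $\log p_\vartheta(k)\sim-(1+\beta)\log k$, with $\beta>0$.
Then $(\log n)^{-c}$ is detected at $\theta$ for $c<\beta$ and missed for $c>\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D(q_n,p_\theta)\to0$, and suppose that the power does not tend to one. By
Proposition \ref{transfer}(i) and Corollary \ref{any}, for every $\eta\in(0,1)$ there is
$c'>0$ such that, along a subsequence,
\[
D(q_n,\cP)\le n^{-c'}+\sum_{k>(1-\eta)k_n}p_{\theta_n}(k),\qquad\theta_n\to\theta .
\]
The right side is $\exp[-\{b(1-\eta)^\beta+o(1)\}k_n^\beta]$ in case (i) and
$(\log n)^{-\beta+o(1)}$ in case (ii). This proves both detection claims.

For the lower bound in (i), fix $b'\in(b,c)$ and put
\[
\log r=b'\beta k_n^{\beta-1},\qquad A=\exp\{-b'(1-\beta)k_n^\beta\}.
\]
By concavity, $p_\theta(k)\ge\exp(-b'k^\beta)\ge Ar^{-k}$ for all $k$ from some fixed
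$k_0$ on. Take $v_{h_n}=AG$, with $G$ as in (\ref{constr}). Here $r\downarrow1$ and
$1/(r-1)=O(\log n)$, so Proposition \ref{sharp} shows as before that the sequence is
hidden. By (\ref{mult}) and (\ref{asymp}),
\[
\|h_n\|_1\ge(\log n)^{-C}A\,\eps_n^{\omega(r)}=\exp\{-(b'+o(1))k_n^\beta\}.
\]

For the lower bound in (ii), fix $\beta'\in(\beta,c)$, let $N=\lceil\log_2n\rceil$, and
put
\[
H(t)=2^{-N}(1-t)^N\sum_{l=0}^{2N-1}(-t)^l .
\]
This polynomial has degree less than $3N$, vanishes at $1$, and has modulus at most $1/n$
on $[0,1]$. Its coefficients alternate in sign and have modulus at most one, so
$\|H\|_1=H(-1)=2N$. Define
\[
v_{h_n}(t)=N^{-1-\beta'}\sum_{i=1}^{s+1}y_i\,t^{3iN}H(t),
\]
where $\sum|y_i|=1$ and the $y_i$ are chosen so that $\sum h_n\bl=0$. The support of
$h_n$ lies in $[3N,3(s+2)N]$, where $p_\theta=N^{-1-\beta+o(1)}$. So the sequence is
hidden. The summands have disjoint supports, and hence $\|h_n\|_1=2N^{-\beta'}$.

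In both cases Proposition \ref{transfer}(ii) completes the proof.
\end{proof}

\subsection{Other statistics}

None of the boundaries depends on $w$. Changing the form of the statistic does not remove
the loss either.

\begin{corollary}\label{other}
In the settings of Theorem \ref{hermite}, Theorem \ref{geom} (with both hypotheses) and
Theorem \ref{heavy}(i), let $\rho_n$ be one of the missed sequences. There are $q_n$ with
$D(q_n,\cP)\ge\rho_n$ for large $n$ and with the following property. For every $j$, every
continuous function of
\[
\big(\sqrt n(v_n-v_\theta),\sqrt n(\hat\theta_n-\theta)\big)\in C^j([0,1]^d)\times\R^s
\]
has the same limit law under $q_n$ as under $p_\theta$.
\end{corollary}

\begin{proof}
In these settings $p_\theta$ has moments of all orders. Apply Proposition
\ref{transfer}(iii).
\end{proof}

For smoothly parametrized models, the delta method extends this to integrals against any
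finite measure, to supremum statistics, and to statistics that insert $v_n$ into a
differential equation for the null pgf, as in \cite{BH92}.

\begin{remark}\label{plugin}
The loss comes from the method and not from the testing problem. Put
$\bar p=\sup_\vartheta p_\vartheta$ and suppose that $A=\sum_k\{2\bar p(k)\}^{1/2}$ is
finite. Let $\hat p_n$ be the empirical mass function. For every sampling distribution
$q$,
\[
E\,|D(\hat p_n,\cP)-D(q,\cP)|
\le\sum_kE\,|\min\{\hat p_n(k),\bar p(k)\}-\min\{q(k),\bar p(k)\}|\le An^{-1/2}.
\]
Indeed, the $k$th term is at most $\{q(k)/n\}^{1/2}$, which suffices when
$q(k)\le2\bar p(k)$. Otherwise it is at most
$\bar p(k)P\{\hat p_n(k)<q(k)/2\}\le2\bar p(k)\{nq(k)\}^{-1/2}$. So the test that rejects
when $D(\hat p_n,\cP)>A/(\alpha\sqrt n)$ has level $\alpha$ and detects every $\rho_n$
with $\sqrt n\rho_n\to\infty$.
\end{remark}

\section{Numerical results}\label{numerical}

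Consider a negative binomial or negative multinomial null whose total count has
variance-to-mean ratio $\phi>1$. Then $R=\phi/(\phi-1)$. By Theorem \ref{geom}, the pgf
test needs $\rho^{-2/\omega(R)+o(1)}$ observations to detect all alternatives near this
null at distance $\rho$ from the model. The test in Remark \ref{plugin} needs order
$\rho^{-2}$. Table \ref{tab} evaluates (\ref{omega}).

\begin{table}[ht]
\centering
\caption{Exponents for negative binomial and negative multinomial nulls.}\label{tab}
\begin{tabular}{lccccc}
\hline\noalign{\smallskip}
Variance-to-mean ratio $\phi$ & 1.1 & 1.5 & 2 & 3 & 6\\
\noalign{\smallskip}\hline\noalign{\smallskip}
Radius of convergence $R$ & 11 & 3 & 2 & 1.5 & 1.2\\
$\omega(R)$ & 0.54 & 0.31 & 0.21 & 0.13 & 0.06\\
Sample size exponent $2/\omega(R)$ & 3.7 & 6.4 & 9.5 & 15.8 & 34.6\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

These are asymptotic worst-case exponents, and they are compatible with good power against
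particular alternatives. For the Poisson and Hermite families the exponent is $2$ at every
parameter value covered by Theorem \ref{hermite}. For a negative binomial null it is far
above $2$ even at moderate overdispersion.

\begin{thebibliography}{99}

\bibitem{BW19} S. Balakrishnan, L. Wasserman, Hypothesis testing for densities and
high-dimensional multinomials: sharp local minimax rates, Ann. Statist. 47 (2019)
1893--1927.

\bibitem{BH92} L. Baringhaus, N. Henze, A goodness of fit test for the Poisson
distribution based on the empirical generating function, Statist. Probab. Lett. 13 (1992)
269--274.

\bibitem{BEK26} D. Bhati, B. Ebner, S. Khandelwal, A Stein characterization-type omnibus
tests for the discrete Pareto distribution, arXiv:2605.05744 (2026).

\bibitem{BE95} P. Borwein, T. Erd\'elyi, Polynomials and Polynomial Inequalities,
Springer, 1995.

\bibitem{GN19} P. Gonz\'alez-Albornoz, F. Novoa-Mu\~noz, Goodness-of-fit test for the
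bivariate Hermite distribution, arXiv preprint, November 2019.

\bibitem{Ja00} A. Janssen, Global power functions of goodness of fit tests, Ann. Statist.
28 (2000) 239--253.

\bibitem{KP82} C. D. Kemp, H. Papageorgiou, Bivariate Hermite distributions, Sankhy\=a
Ser. A 44 (1982) 269--280.

\bibitem{KK86} S. Kocherlakota, K. Kocherlakota, Goodness of fit tests for discrete
distributions, Comm. Statist. Theory Methods 15 (1986) 815--829.

\bibitem{Ko04} J. Korevaar, Tauberian Theory: A Century of Developments, Springer, 2004.

\bibitem{MB05} S. Meintanis, Y. Bassiakos, Goodness-of-fit tests for additively closed
count models with an application to the generalized Hermite distribution, Sankhy\=a 67
(2005) 538--552.

\bibitem{Mo09} T. F. M\'ori, Deviation of discrete distributions---positive and negative
results, Statist. Probab. Lett. 79 (2009).

\bibitem{Mo16} T. F. M\'ori, Accuracy of approximation for discrete distributions,
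J. Probab. Stat. (2016).

\bibitem{NJ14} F. Novoa-Mu\~noz, M. D. Jim\'enez-Gamero, Testing for the bivariate Poisson
distribution, Metrika 77 (2014) 771--793.

\bibitem{PSW17} Y. Polyanskiy, A. T. Suresh, Y. Wu, Sample complexity of population
recovery, in: Proceedings of the Conference on Learning Theory, 2017.

\bibitem{Ra95} T. Ransford, Potential Theory in the Complex Plane, Cambridge University
Press, 1995.

\bibitem{RPO91} R. Rueda, V. P\'erez-Abreu, F. O'Reilly, Goodness of fit for the Poisson
distribution based on the probability generating function, Comm. Statist. Theory Methods
20 (1991) 3093--3110.

\bibitem{ST97} E. B. Saff, V. Totik, Logarithmic Potentials with External Fields,
Springer, 1997.

\bibitem{Sm63} S. A. Smolyak, Quadrature and interpolation formulas for tensor products of
certain classes of functions, Soviet Math. Dokl. 4 (1963) 240--243.

\bibitem{Tr20} L. N. Trefethen, Quantifying the ill-conditioning of analytic continuation,
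BIT Numer. Math. 60 (2020) 901--915.

\bibitem{VV17} G. Valiant, P. Valiant, An automatic inequality prover and instance optimal
identity testing, SIAM J. Comput. 46 (2017) 429--455.

\end{thebibliography}

\end{document}
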